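\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\mE}{\mathbb E}
\newcommand{\mP}{\mathbb P}
\newcommand{\mR}{\mathbb R}
\newcommand{\cE}{\mathcal E}
\newcommand{\cL}{\mathcal L}
\newcommand{\bp}{\mathbf p}
\newcommand{\bq}{\mathbf q}
\newcommand{\bc}{\mathbf c}
\newcommand{\erf}{\operatorname{erf}}

\begin{document}

\title{Exact worst-case convergence of lifting for \emph{wide} treelike neural networks with generic activations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\centerline{\bf Abstract}\vspace{.1in}

Fully lifted random duality theory (fl RDT) describes the memory capacity of a wide treelike committee machine (TCM) through a sequence $\alpha^{(1)}\ge\alpha^{(2)}\ge\cdots$ of lifting levels. Stojnic \cite{Sto24} evaluated three levels for the ReLU, quadratic, erf, and tanh activations and found that they settle almost at once. We determine how far this behavior extends to generic activations. For $\tanh(\beta x)$ and $\erf(\beta x)$ with $\beta\to\infty$, level $r\ge2$ equals $(8\sqrt2/\pi+o(1))\sqrt{\log\cdots\log\beta}$, with $r-1$ logarithms, while the true capacity stays below $11$. Thus every level improves exponentially on the previous one, and no fixed level is correct even up to a constant factor. We then solve the worst case. Among activations with $\alpha^{(1)}\le A$, the largest ratio of level $r$ to the limit of the hierarchy has order $(\log A/\log\log A)^{1/(r-1)}$ for fixed $r$. It tends to $(\sinh\theta/\theta)^2$ when $\log\log A/(2r)\to\theta$. Explicit polynomial activations attain these ratios, and they overshoot the true capacity by at least as much. For them the hierarchy can stall for any prescribed number of levels while still arbitrarily far from the capacity.

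\vspace{.15in}\noindent{\bf Index Terms: Wide TCM neural networks; Capacity; Lifting hierarchy; Replica symmetry breaking; Lower bounds.}

\section{Introduction}

The capacity of a nonconvex network is usually computed through a hierarchy of finite dimensional problems. These are the lifting levels of fl RDT, or the steps of replica symmetry breaking (rsb) of statistical physics. Each level adds a nested integral, so one stops after a few and judges the error from the last improvement. This paper asks what such a truncation guarantees for the wide networks of \cite{Sto24}. We first recall the model.

\subsection{Network architecture and capacity}

The $n$ inputs are split into an even number $d$ of blocks of size $n/d$. Hidden neuron $j$ reads block $j$ through a unit vector $z_j$ and applies the activation $f$. Half of the output weights $w_j$ equal $1$ and half equal $-1$. The pairs $(x_i,y_i)$, $i\le m$, with $x_i=(x_{i1},\dots,x_{id})$ and $y_i=\pm1$, are \emph{memorized} if some $z=(z_1,\dots,z_d)$ satisfies
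\begin{equation}\label{eq:net}
F_i(z)\triangleq\frac{y_i}{\sqrt d}\sum_{j=1}^dw_jf(\langle x_{ij},z_j\rangle)\ge0\qquad\text{for all }i\le m.
\end{equation}
Let $\alpha_c(d;f)$ be the infimum of those $\alpha$ for which $m=\lfloor\alpha n\rfloor$ pairs are memorized with probability tending to $0$ as $n\to\infty$. The \emph{wide capacity} is $\alpha_c(f)\triangleq\limsup_{d\to\infty}\alpha_c(d;f)$. We only bound it from above, so counting ties as successes is harmless.

\subsection{Assumptions on activations and data}

\noindent\textbf{\emph{Activations:}} $f$ is nonconstant and locally Lipschitz, and $f'$ grows at most polynomially. Throughout, $g$ is a standard normal. Since $\sum_jw_j=0$, we may center and rescale $f$ so that $f=\sum_{p\ge1}a_p\mathsf H_p$ with $\sum_pa_p^2=1$, where $\mathsf H_p$ are the orthonormal Hermite polynomials. Set
\[
\xi(q)\triangleq\sum_{p\ge1}a_p^2q^p,\qquad \kappa\triangleq\xi'(1)=\frac{\mE f'(g)^2}{\operatorname{Var}f(g)},\qquad v(x)\triangleq1-\xi(1-x),\qquad\chi(x)\triangleq\frac{v(x)}x .
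\]
Then $v$ is a concave increasing bijection of $[0,1]$, and $\chi$ is nonincreasing with $1\le\chi\le\kappa$.

\noindent\textbf{\emph{Data:}} The entries of the $x_i$ are iid standard normals. The labels are arbitrary and independent of them.

\subsection{Relation to prior work}

\underline{\emph{Lifted RDT:}} The hierarchy studied here was derived in \cite{Sto24} from the theory of \cite{StoFL}. Its first level is $2\kappa$. Passing from the second to the third level changes the ReLU value from $2.6643$ to $2.6534$ and the tanh value from $2.3063$ to $2.3058$. That paper treats generic activations and points out that the right number of levels is not known in advance. Its evidence for rapid convergence is numerical.

\underline{\emph{Replica methods:}} The first two levels agree with the replica symmetric and 1rsb predictions of \cite{BMZ,ZP}, and the full rsb equations were solved numerically in \cite{AMZ}. The earlier result closest to ours is due to Zavatone-Veth and Pehlevan \cite{ZP}. They showed that $\alpha^{(2)}=O(\log\alpha^{(1)})$, which separates the first two levels. For sign activations at large finite width, replica computations predict growth of order $\sqrt{\log d}$ \cite{MZ,KO}. The 1rsb constant of Kwon and Oh \cite{KO} is $8\sqrt2/\pi$. We take limits in a different order and find that constant at every level, in front of ever more logarithms.

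\underline{\emph{Depth of symmetry breaking:}} Variational formulas and bounds for single perceptrons have recently been proved \cite{OAI,CCGM}. Spherical spin glasses with several steps of rsb are constructed in \cite{AZ,AL}. Those constructions concern the depth of the exact optimizer, whereas we ask how much is lost by stopping early. For the Sherrington--Kirkpatrick model, numerical work indicates an error of order $k^{-4}$ after $k$ steps \cite{OSS}. We know of no earlier work that determines the worst error of a given level over a class of activations, or gives an unbounded gap between consecutive levels beyond the first two.

\underline{\emph{Borrowed tools:}} Our martingale formula is a dual form of the stochastic control view of the Parisi equation \cite{AC}; see \cite{Mou} for a martingale formula for spin glasses. The auxiliary bound on the true capacity combines Lindeberg replacement \cite{Cha}, Gordon's inequality \cite{Gor}, and the zero temperature Crisanti--Sommers formula \cite{CS,JT}. The extremal polynomials imitate a continuous random energy model \cite{BK}. Randomly shifted geometric grids are a standard device in approximation algorithms.

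\subsubsection{Contributions}

Write $\alpha^{(r)}(f)$ for the best value on level $r$ (defined in Section \ref{sec:form}) and $\alpha^{(\infty)}(f)$ for its limit. The worst error of level $r$, given the easily computed first level, is
\[
\Gamma_r(A)\triangleq\sup\Big\{\frac{\alpha^{(r)}(f)}{\alpha^{(\infty)}(f)}:\ \alpha^{(1)}(f)\le A\Big\}.
\]
Let $\log^{(j)}$ be the $j$-fold iterate of $u\mapsto\max(\log u,1)$, and let $\log^*\beta$ be the least $j$ with $\log^{(j)}\beta=1$.

\underline{\emph{Main results:}} \textbf{\emph{(i)}} We find the asymptotics of every level for $\tanh(\beta x)$ and $\erf(\beta x)$ (Theorem \ref{thm:sig}). The gain $\beta$ is just the norm of the hidden weight vectors, which \cite{Sto24} sets to one. Constant factor accuracy takes $\log^*\beta\pm O(1)$ levels. \textbf{\emph{(ii)}} We find the order of $\Gamma_r(A)$ for every fixed $r\ge2$ (Theorem \ref{thm:fixed}). \textbf{\emph{(iii)}} We find its exact limit when $r$ is proportional to $\log\log A$ (Theorem \ref{thm:sinh}). \textbf{\emph{(iv)}} We show that small improvements over many consecutive levels do not certify accuracy (Corollary \ref{cor:stall}). Table \ref{tab} collects the statements.

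\begin{table}[h]
\caption{Lifting for steep sigmoids and for worst-case activations}\label{tab}
\centering\vspace{.05in}\def\arraystretch{1.5}
\begin{tabular}{c||c|c}\hline\hline
Level & $\alpha^{(r)}$ for $\tanh(\beta x)$, $\erf(\beta x)$; $\beta\to\infty$ & Worst ratio $\Gamma_r(A)$; $A\to\infty$\\\hline\hline
$r=2$ & $\sim\frac{8\sqrt2}\pi\sqrt{\log\beta}$ & $\asymp\log A/\log\log A$\\\hline
$r=3$ & $\sim\frac{8\sqrt2}\pi\sqrt{\log\log\beta}$ & $\asymp(\log A/\log\log A)^{1/2}$\\\hline
fixed $r$ & $\sim\frac{8\sqrt2}\pi\sqrt{\log^{(r-1)}\beta}$ & $\asymp(\log A/\log\log A)^{1/(r-1)}$\\\hline
growing $r$ & bounded iff $r\ge\log^*\beta-O(1)$ & $\to(\sinh\theta/\theta)^2$ if $\frac{\log\log A}{2r}\to\theta$\\\hline\hline
\end{tabular}
\end{table}

The limit $\alpha^{(\infty)}$ is the fl RDT value for the capacity. We neither use nor prove that it equals $\alpha_c$. Our lower bounds on the error of level $r$ hold against both $\alpha^{(\infty)}$ and $\alpha_c$. The matching upper bounds are relative to $\alpha^{(\infty)}$. The results are asymptotic in $\beta$ or $A$ and do not dispute the numerical values of \cite{Sto24}.

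\section{Mathematical formalism of the lifting hierarchy}\label{sec:form}

An \emph{$r$-level state} is a pair $\omega=(L,\zeta)$, where $L>0$ and
\[
\zeta(x)=\sum_{k=1}^{r-1}\mu_k\mathbf 1\{x\le x_k\},\qquad\mu_k\ge0,\quad1\ge x_1\ge\dots\ge x_{r-1}>0 .
\]
Thus $\zeta$ is a nonincreasing step function on $(0,1]$ with at most $r-1$ positive values. The variable $x$ is one minus an overlap. Put
\[
\lambda(x)\triangleq L+\int_0^x\zeta,\qquad I(\omega)\triangleq\int_0^1\frac{dx}{\lambda(x)},\qquad\bar\zeta(t)\triangleq\zeta(v^{-1}(1-t)).
\]
Let $U(1,h)=\max(h,0)^2/(2L\kappa)$. If $\bar\zeta$ equals a constant $c$ on $[t,t')$, let
\begin{equation}\label{eq:rec}
U(t,h)=-\frac1c\log\mE\exp\big(-c\,U(t',h+\sqrt{t'-t}\,g)\big),
\end{equation}
read as a plain expectation of $U(t',\cdot)$ when $c=0$. Finally,
\begin{equation}\label{eq:level}
\cE(\omega)\triangleq U(0,0),\qquad\alpha(\omega)\triangleq\frac{I(\omega)}{2\cE(\omega)},\qquad\alpha^{(r)}\triangleq\inf_{r\text{-level }\omega}\alpha(\omega),\qquad\alpha^{(\infty)}\triangleq\inf_r\alpha^{(r)} .
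\end{equation}
Multiplying $(L,\zeta)$ by a constant divides $I$ and $\cE$ by it and leaves $\alpha(\omega)$ unchanged. For $r=1$ we get $\alpha^{(1)}=2\kappa$. For $r=2$, (\ref{eq:level}) is the two parameter minimization of \cite{ZP}.

\subsection{Connecting states and fl RDT stationary points}

The parameters of \cite{Sto24} are $1=\bp_1\ge\dots\ge\bp_r\ge0$, $1=\bq_1\ge\dots\ge\bq_r\ge0$, $\bc_2,\dots,\bc_r$, $\gamma_{sq}$, and $\gamma_{sq}^{(p)}$. We assume the usual Parisi ordering $\bc_2>\dots>\bc_r>\bc_{r+1}=0$, which all solutions reported there obey. The associated state $\omega$ has $L=2\gamma_{sq}$, $\zeta=\bc_k$ on $(1-\bp_{k-1},1-\bp_k]$, and $\zeta=0$ beyond $1-\bp_r$. The variances $\bar b_k^2$ of \cite{Sto24} are $(\xi(\bp_{k-1})-\xi(\bp_k))/\kappa$, so its level $r$ dual function is
\begin{align*}
\bar\psi&=P+\sum_{k=2}^r\frac1{2\bc_k}\log\frac{\Theta_k}{\Theta_{k-1}}-\frac{\bq_r}{2\Theta_r}+\alpha\,\cE(\omega),\\
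P&=\frac12\sum_{k=2}^r(\bp_{k-1}\bq_{k-1}-\bp_k\bq_k)\bc_k-\gamma_{sq}^{(p)}+\gamma_{sq},
\end{align*}
with $\Theta_1=2\gamma_{sq}^{(p)}$ and $\Theta_k=\Theta_{k-1}-\bc_k(\bq_{k-1}-\bq_k)>0$. (We follow its third level formula. Its display for general $r$ prints $\bp$ for $\bq$ in the spherical terms.) The next lemma shows that lower bounds on $\alpha^{(r)}$ apply whichever stationary point is selected.

\begin{lemma}
If $\bar\psi$ and its derivatives in $\bq,\bc,\gamma_{sq},\gamma_{sq}^{(p)}$ vanish, then $\alpha=\alpha(\omega)\ge\alpha^{(r)}$.
\end{lemma}
\begin{proof}
Let $\Theta(q)=\Theta_1-\sum_{k=2}^r(\bc_k-\bc_{k+1})(1-\max(q,\bq_k))$. Then $\bar\psi=P-\frac12\int_0^1\Theta^{-1}+\alpha\cE$. The equations in $\gamma_{sq}^{(p)}$ and $\bq$ read $\bp_k=\int_0^{\bq_k}\Theta^{-2}$ for $1\le k\le r$. With $\Lambda_k=1/\Theta_k$ they give
\[
\bp_{k-1}-\bp_k=\Lambda_{k-1}\Lambda_k(\bq_{k-1}-\bq_k),\qquad\Lambda_k-\Lambda_{k-1}=\bc_k(\bp_{k-1}-\bp_k),\qquad\bp_r=\Lambda_r^2\bq_r .
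\]
Set $W_k=\bp_k\Theta_k-\bq_k\Lambda_k$. Then $W_r=0$ and
\[
\bc_k(\bp_{k-1}\bq_{k-1}-\bp_k\bq_k)=\bp_{k-1}(\Theta_{k-1}-\Theta_k)+\bq_k(\Lambda_k-\Lambda_{k-1})=W_{k-1}-W_k .
\]
Hence $P=(L-\Lambda_1)/2$. Multiplying $\bc,\gamma_{sq},\gamma_{sq}^{(p)}$ by $t$ turns $\bar\psi$ into $tP+(\bar\psi-P)/t$. This function and its derivative vanish at $t=1$, so $P=0$. Therefore $\Lambda_k=\lambda(1-\bp_k)$ for all $k$, and
\[
2\alpha\cE=\int_0^1\Theta^{-1}=\sum_{k=2}^r\frac1{\bc_k}\log\frac{\Lambda_k}{\Lambda_{k-1}}+\frac{\bp_r}{\Lambda_r}=I(\omega).\qedhere
\]
\end{proof}

\section{Lifting and memorization in terms of spherical spin glasses}

We now replace the nested integrals in $\cE$ by the linear expressions
\[
D(\omega)\triangleq L\kappa+\int_0^1\zeta\,dv=L\kappa+\sum_k\mu_kv(x_k),\qquad D_\tau(\omega)\triangleq L\kappa+\sum_k\mu_k\min(v(x_k),\tau).
\]
Let $G_r\triangleq\inf D(\omega)I(\omega)$ over $r$-level states, and $G_\infty\triangleq\inf_rG_r$. In spin glass terms, $\sqrt{G_r}$ is the $(r-1)$-step rsb bound on the ground state energy of the spherical model with mixture $\xi$.

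\subsection{A martingale formula for each level}

Let $B$ be a Brownian motion on $[0,1]$ with respect to some filtration. Let $\mathcal M$ be the set of \emph{nonnegative} square integrable martingales of that filtration. For $N\in\mathcal M$ put
\[
\|N\|_\omega^2\triangleq L\kappa\,\mE N_1^2+\int_0^1\bar\zeta(t)\,\mE N_t^2\,dt .
\]

\begin{theorem}\label{thm:mart}
For every state, $\alpha(\omega)=I(\omega)Q(\omega)$, where
$Q(\omega)\triangleq\min\{\|N\|_\omega^2:N\in\mathcal M,\ \mE N_1B_1=1\}$.
\end{theorem}
\begin{proof}
The recursion (\ref{eq:rec}) keeps $U(t,\cdot)$ nondecreasing. It keeps it convex by Pr\'ekopa's theorem. It also preserves $U_{hh}\le1/(L\kappa)$, because the new second derivative is a tilted mean of the old one minus $c$ times a variance. Between the jumps of $\bar\zeta$ we have $U_t+\frac12(U_{hh}-\bar\zeta U_h^2)=0$.

Let $X$ be the strong solution of $dX=dB-\bar\zeta U_h(t,X)dt$, $X_0=0$, and let $M_t=U_h(t,X_t)\ge0$. It\^o's formula gives $dM=U_{hh}dB$ and $dU(t,X_t)=M\,dB-\frac12\bar\zeta M^2dt$. So $M\in\mathcal M$. Since $U(1,X_1)=\frac12L\kappa M_1^2$, we also get $2\cE=\|M\|_\omega^2$. Moreover,
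\[
B_1=X_1+\int_0^1\bar\zeta M\,dt\le L\kappa M_1+\int_0^1\bar\zeta M\,dt,
\]
with equality where $M_1>0$. Hence, for all $N\in\mathcal M$,
\[
\mE N_1B_1\le L\kappa\,\mE N_1M_1+\int_0^1\bar\zeta\,\mE N_tM_t\,dt\le\|N\|_\omega\sqrt{2\cE},
\]
with equality throughout for $N=M$. Thus $Q=1/(2\cE)$.
\end{proof}

\begin{corollary}\label{cor:sand}
For $N\in\mathcal M$, $0<\tau\le1$, and every state,
\begin{gather}
\mE N_1(B_1-B_{1-\tau})\le\Big(2\int_{1-\tau}^1\mE N_t^2\,dt\Big)^{1/2},\label{eq:tail}\\
\tfrac12D\le Q\le2D,\qquad Q\ge\frac{2D_\tau}{(1+2\sqrt\tau)^2}.\label{eq:sand}
\end{gather}
In particular $\frac12G_r\le\alpha^{(r)}\le2G_r$ for $1\le r\le\infty$.
\end{corollary}
\begin{proof}
For $\zeta\equiv1$ we have $\cE=-\log\mE e^{-U(1,g)}\le\log2<1$. Letting $L\to0$ in Theorem \ref{thm:mart} gives (\ref{eq:tail}) for $\tau=1$. Brownian scaling of $[1-\tau,1]$ gives the general case.

The martingale with $N_1=2\max(B_1,0)$ has $\mE N_1B_1=1$ and $\mE N_t^2\le2$. So $Q\le2D$. Conversely, let $\mE N_1B_1=1$ and let $a$ be the average of $\mE N_t^2$ over $[1-\tau,1]$. As $\mE N_t^2$ is nondecreasing, $\|N\|_\omega^2\ge aD_\tau$. By $N\ge0$ and (\ref{eq:tail}),
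\[
1\le\mE N_{1-\tau}\max(B_{1-\tau},0)+\sqrt{2\tau a}\le\sqrt{(1-\tau)a/2}+\sqrt{2\tau a}.
\]
This gives $a\ge2/(1+2\sqrt\tau)^2$ in general, and $a\ge\frac12$ for $\tau=1$.
\end{proof}

\subsection{Eliminating the masses}

Concavity of $v$ gives $v(x_k)\ge\chi(x)\min(x,x_k)$. Hence
\begin{equation}\label{eq:Dlam}
D\ge\chi(x)\lambda(x)\qquad(0<x\le1).
\end{equation}
Since $\lambda$ is increasing and $\lambda(u)/u$ is nonincreasing, $I\ge1/\lambda(1)$ and $I\ge x\log(1/x)/\lambda(x)$. Together with the state $L=1/\kappa$, $\zeta\equiv1$, this yields
\begin{equation}\label{eq:basic}
\max\{1,\ v(x)\log(1/x)\}\le G_\infty\le G_2\le2\log(1+\kappa).
\end{equation}

Now fix $r\ge2$ and the points $x_1,\dots,x_{r-1}$. Write $v_k=v(x_k)$, $\chi_k=\chi(x_k)$, and $\chi_r=\kappa$. With the convention $v_0=\chi_1$, set
\[
T_k\triangleq v_k\log\frac{\chi_{k+1}}{\chi_k}+v_{k-1}-v_k\quad(k<r),\qquad T_r\triangleq v_{r-1},\qquad
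T\triangleq\sum_{k=1}^rT_k=\chi_1+\sum_{k=1}^{r-1}v_k\log\frac{\chi_{k+1}}{\chi_k}.
\]

\begin{lemma}\label{lem:chain}
Every state with these points has $DI\ge T$. Some such state has $DI\le(\sum_k\sqrt{T_k})^2\le rT$.
\end{lemma}
\begin{proof}
Scale so that $D=1$. Put $\pi_k=\mu_kv_k$ and $\psi_k(x)=\min(x/v_k,1/\chi_k)$ for $k<r$, and $\pi_r=L\kappa$, $\psi_r=1/\kappa$. Then $\lambda=\sum_k\pi_k\psi_k$, and $\pi$ is an arbitrary probability vector with $\pi_r>0$.

Let $b_0=1$, $b_k=v_k/\chi_{k+1}$ for $0<k<r$, and $b_r=0$. For $0<k<r$ we have $b_k\le x_k\le b_{k-1}$. On $[b_k,b_{k-1}]$ the function $\psi_k$ is the largest one, because there $\psi_j\le x/v_{k-1}\le\psi_k$ for $j<k$ and $\psi_j\le1/\chi_{k+1}\le\psi_k$ for $j>k$. Direct integration gives $\int_{b_k}^{b_{k-1}}1/\psi_k=T_k$. Hence $\sum_kT_k\le I\le\sum_{k:T_k>0}T_k/\pi_k$. Take $\pi_k$ proportional to $\sqrt{T_k}$.
\end{proof}

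\subsection{Bounding the true capacity}

We use two published results. Gordon's inequality \cite{Gor} states that, for compact sets $\mathcal X,\mathcal Y$ of unit vectors and a matrix $\mathbf G$ and vectors $\mathbf g,\mathbf h$ of iid standard normals,
\begin{equation}\label{eq:gordon}
\mE\min_{s\in\mathcal X}\max_{u\in\mathcal Y}u^T\mathbf Gs\ge\mE\max_{u\in\mathcal Y}\langle\mathbf g,u\rangle-\mE\max_{s\in\mathcal X}\langle\mathbf h,s\rangle .
\end{equation}
Next, let $Y$ be the centered Gaussian process on the unit sphere of $\mR^k$ with covariance $\xi(\langle z,z'\rangle)$. For polynomial $\xi$, the formula of \cite{CS} and \cite[(1.2.3)]{JT} is
\begin{equation}\label{eq:CS}
\lim_{k\to\infty}\frac{\mE\max Y}{\sqrt k}=\frac12\min_\phi\Big(\xi'(0)\phi(0)+\int_0^1\Big(\xi''\phi+\frac1\phi\Big)\Big),
\end{equation}
where $\phi\ge0$ is continuous, concave, and nonincreasing. By rotation invariance, the linear part of $Y$ plays the role of their external field.

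For $\phi(q)=s\lambda(1-q)$, integration by parts turns the bracket into $sD+I/s$. For general $\xi$, discarding the degrees above $p_0$ only lowers the bracket. By the Sudakov--Fernique inequality, the discarded part of $Y$ has expected maximum at most $(k\sum_{p>p_0}pa_p^2)^{1/2}$. As $\kappa<\infty$, we obtain for all our activations
\begin{equation}\label{eq:width}
\mE\max Y\le(\sqrt{G_\infty}+o(1))\sqrt k .
\end{equation}

\begin{theorem}\label{thm:cap}
For every activation, $\alpha_c(f)\le2G_\infty$.
\end{theorem}
\begin{proof}
Fix $\alpha>2G_\infty\ge2$ and condition on the labels. Choose $a>0$ so small that
\[
t\triangleq\sqrt{(1-a)/2}-\sqrt{G_\infty/\alpha}-2a>0,\qquad t^2/2>-a\log a-(1-a)\log(1-a).
\]
Let $\varphi:\mR\to[0,1]$ be smooth, equal to $1$ on $(-\infty,-2a]$ and to $0$ on $[-a,\infty)$. Let $\nu=d^{-C_f}$, with $C_f$ a large constant depending on $f$. Let $\mathcal Z$ be a product of $\nu$-nets of the $d$ spheres, with $\log|\mathcal Z|\le n\log(3/\nu)$. Put $\cL=\min_{z\in\mathcal Z}\sum_i\varphi(F_i(z))$. Below, $d$ is large and fixed, $n\to\infty$, and $C$ depends only on $f$ and $\varphi$.

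\smallskip\noindent\textbf{\emph{(i) Discretization.}} With probability tending to one, each of the $d$ data blocks has operator norm at most $2\sqrt m$. On this event, let $z$ satisfy (\ref{eq:net}) and let $z'\in\mathcal Z$ be nearest to it. Then
\[
\sum_{i,j}\langle x_{ij},z_j\rangle^2\le4md,\qquad\sum_{i,j}\langle x_{ij},z_j-z_j'\rangle^2\le4md\nu^2 .
\]
So all but $8m/d$ indices $i$ satisfy $|\langle x_{ij},z_j\rangle|\le d$ and $|\langle x_{ij},z_j-z_j'\rangle|\le d\nu$ for every $j$. For these, $|F_i(z)-F_i(z')|\le d^{3/2}\nu\sup_{[-2d,2d]}|f'|\le a$. Thus memorization implies $\cL\le8m/d$.

\smallskip\noindent\textbf{\emph{(ii) Gaussian replacement.}} The $md$ processes $z\mapsto y_iw_jf(\langle x_{ij},z_j\rangle)$ are independent and centered, with covariances $\xi(\langle z_j,z_j'\rangle)$. Replace them one at a time by Gaussian processes with the same covariances, and call the resulting minimum $\cL^G$. For $b=(\log d)^2$, the soft minimum
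\[
\Psi=-\frac1b\log\sum_{z\in\mathcal Z}\exp\Big(-b\sum_i\varphi(F_i(z))\Big)
\]
is within $Cn/\log d$ of the minimum. In one replacement write $F_i=F_i^-+sW$, where $W$ is the old or the new process and $0\le s\le d^{-1/2}$. At $s=0$, the first two $s$-derivatives of $\Psi$ are linear and quadratic in $W$, with coefficients independent of $W$. Their means therefore agree for the two choices of $W$.

The third derivative is at most $Cb^2\langle|W|^3\rangle_s$ in absolute value, where $\langle\cdot\rangle_s$ is the Gibbs average on $\mathcal Z$. This Gibbs measure has density at most $e^b$ with respect to the one without pattern $i$, and the latter is independent of $W$. By Jensen's inequality and the polynomial growth of $f$,
\[
\mE\langle|W|^3\rangle_s\le\big(e^b\max_z\mE|W(z)|^{3b}\big)^{1/b}\le Cb^C .
\]
Summing the Taylor remainders gives $|\mE\cL-\mE\cL^G|\le Cn/\log d+Cb^Cm/\sqrt d\le am/4$.

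\smallskip\noindent\textbf{\emph{(iii) The Gaussian model.}} Now $F_i(z)=\langle\mathbf g_i,\Phi(z)\rangle$ for unit vectors $\Phi(z)$ and independent standard normal vectors $\mathbf g_i$. The maximum of $F_1$ splits over the blocks, so (\ref{eq:width}) gives $\mE\max_zF_1\le(\sqrt{G_\infty}+o(1))\sqrt n$.

Fix a set $\mathcal J$ of $\lceil(1-a)m\rceil$ indices, and let $u$ range over the nonpositive unit vectors supported on $\mathcal J$. By (\ref{eq:gordon}), the variable $\min_z\max_u\sum_iu_iF_i(z)$ has mean at least $(t+2a-o(1))\sqrt m$. It is $1$-Lipschitz in $(\mathbf g_i)$, so it is at most $2a\sqrt m$ with probability at most $e^{-(t^2/2-o(1))m}$. If $\cL^G\le am$, this event occurs for some $\mathcal J$. A union bound gives $\mP(\cL^G\le am)\to0$.

Consequently $\mE\cL\ge am/2$ for large $n$. Changing one pattern changes $\cL$ by at most $1$, so $\operatorname{Var}\cL\le m$. Hence $\mP(\cL\le8m/d)\to0$ once $d>32/a$.
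\end{proof}

Both $\alpha_c$ and $\alpha^{(\infty)}$ are thus at most $2G_\infty$. We prove all lower bounds on the error against this common quantity.

\section{Evaluation for concrete and worst-case activations}

\subsection{$\tanh$ and $\erf$ activations with large gain}

Let $\sigma$ be nondecreasing and Lipschitz with $\sigma(\pm\infty)=\pm1$, for example $\tanh$ or $\erf$. Let $f(x)=\sigma(\beta x)$. Constants in this subsection depend only on $\sigma$.

\begin{theorem}\label{thm:sig}
There are $c,C,\beta_0>0$ such that, for all $\beta\ge\beta_0$ and $r\ge2$, with $\ell=\log^{(r-1)}\beta$,
\[
c\sqrt\ell\le\alpha^{(r)}\le C\sqrt\ell,\qquad\text{whereas}\qquad\max(\alpha_c,\alpha^{(\infty)})<11 .
\]
Whenever $\ell\to\infty$, and in particular for fixed $r$ and $\beta\to\infty$,
\[
\alpha^{(r)}=\Big(\frac{8\sqrt2}\pi+o(1)\Big)\sqrt{\log^{(r-1)}\beta}.
\]
\end{theorem}
\begin{proof}
\textbf{\emph{(i) The kernel.}} The variance $V_\beta\le1$ of $\sigma(\beta g)$ tends to $1$, and $\kappa\sim\beta\int\sigma'^2/\sqrt{2\pi}$. For standard normals $g,g'$ with correlation $1-x$,
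\[
2V_\beta\,v(x)=\mE(\sigma(\beta g)-\sigma(\beta g'))^2 .
\]
The function $\sigma(\beta\,\cdot)$ is an average of shifted sign functions. Since $g+g'$ and $g-g'$ are independent, the probability that a given point separates $g$ from $g'$ is largest at $0$, where it equals $\arccos(1-x)/\pi\ge\sqrt{2x}/\pi$. Jensen's inequality now gives the upper bound below. The event $\{gg'<0,\ \min(|g|,|g'|)\ge u/\beta\}$ gives the lower bound, for any $u>0$:
\begin{equation}\label{eq:ker}
\frac{(\sigma(u)-\sigma(-u))^2}2\Big(\frac{\sqrt{2x}}\pi-\frac{2u}\beta\Big)\le v(x)\le\frac{2\arccos(1-x)}{\pi V_\beta}.
\end{equation}
So for large $\beta$ we have $v(x)\le2\sqrt x$ for all $x$, and $v(x)\ge\frac12\sqrt x$ for $x\ge C_0\beta^{-2}$. With $c_0=2\sqrt2/\pi$, we also have
\begin{equation}\label{eq:sqrt}
v(x)=(c_0+o(1))\sqrt x\qquad\text{when }x\to0\text{ and }\beta^2x\to\infty .
\end{equation}

\smallskip\noindent\textbf{\emph{(ii) The capacity.}} Approximate $\zeta(x)=\frac34x^{-1/4}\mathbf 1\{x\le\frac13\}$ from below by step functions, and then let $L\to0$. In the limit $I=6\cdot3^{-1/4}$. As $\zeta$ is nonincreasing, $\int\zeta\,dv$ is monotone in $v$. On $(0,\frac13]$ the derivative of $\arccos(1-x)$ is at most $\sqrt{3/(5x)}$. So (\ref{eq:ker}) gives $V_\beta D\le\frac6\pi\sqrt{3/5}\cdot3^{-1/4}$. Hence $2G_\infty\le72/(\pi\sqrt5\,V_\beta)$, which is below $11$ for large $\beta$.

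\smallskip\noindent\textbf{\emph{(iii) Upper bound on level $r$.}} Put $t_1=\ell$ and $t_{k+1}=e^{t_k}$, so that $t_r\ge\beta$. Choose $x_1=1/\ell$ and $x_k=(t_kt_{k-1})^{-2}$ for $2\le k<r$. From $v(x)\le2\sqrt x$ and $\kappa\le C\beta$ we get $\log\chi_{k+1}\le t_k+\log(Ct_k)$ for all $1\le k<r$. Therefore $T_k\le Ct_{k-1}^{-1/2}$ for $k\ge2$, and $\sum_{k\ge2}\sqrt{T_k}$ is bounded uniformly in $r$. Also
\[
T_1\le v(1/\ell)\,\big(2\ell+\log(C\ell)\big).
\]
This is $O(\sqrt\ell)$, and it is $(2c_0+o(1))\sqrt\ell$ as $\ell\to\infty$. Lemma \ref{lem:chain} and $\alpha^{(r)}\le2G_r$ give both upper bounds.

\smallskip\noindent\textbf{\emph{(iv) Lower bound on level $r$.}} Take any $r$-level state. By Lemma \ref{lem:chain} and (\ref{eq:sand}), $1\le\chi_1\le T\le2\alpha(\omega)$. If $x_k\ge C_0\beta^{-2}$, then $v_k\chi_k\ge\frac14$, so $\log(\chi_{k+1}/\chi_k)\le T/v_k\le4T\chi_k$. Otherwise $\chi_k\ge\beta/(2\sqrt{C_0})$, so $\chi_{k+1}\le\kappa\le C\chi_k$. In both cases
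\[
\log\chi_{k+1}\le a\chi_k,\qquad a\triangleq C_1T,
\]
where $C_1\ge1$ is also taken large enough that $2C_1\kappa\ge\beta$. Since $\log(2a)\le a\le a\chi_k$, we get $\log(2a\chi_{k+1})\le2a\chi_k$. Iterating downward from $2a\chi_r\ge\beta$ gives
\begin{equation}\label{eq:tower}
2a\chi_k\ge\log^{(r-k)}\beta\qquad(1\le k\le r).
\end{equation}
For $k=1$ this says $2C_1T^2\ge\ell$. Hence $\alpha^{(r)}\ge c\sqrt\ell$.

For the constant, let $\ell\to\infty$. By (iii) we may restrict to states with $T=O(\sqrt\ell)$. Then (\ref{eq:tower}) with $k=2$ gives $\log(\chi_2/\chi_1)\ge\ell-O(\log\ell)$. It follows that $x_1\le v_1=O(\ell^{-1/2})$. Also $\chi_1=O(\sqrt\ell)=o(\beta)$, which forces $\beta^2x_1\to\infty$. So (\ref{eq:sqrt}) gives $v_1\chi_1\to c_0^2$, and
\[
T\ge\chi_1+(1-o(1))v_1\ell\ge(2c_0-o(1))\sqrt\ell .
\]
Finally, $D_\tau=D$ for $\tau=v_1\to0$. Thus (\ref{eq:sand}) yields $\alpha(\omega)\ge(2-o(1))DI\ge(4c_0-o(1))\sqrt\ell$.
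\end{proof}

\subsection{Polynomial activations}

We now build the extremal activations. They are almost linear, and the remaining variance is spread over degrees whose logarithms form a geometric progression. From here on $S\triangleq\log A$ is large and $\Delta\triangleq2\log S$. Choose an integer $J\ge2$ and $\rho>1$. Put $s_j=S\rho^{j-J}$ for $0\le j\le J$, and assume that
\[
\varepsilon\triangleq\frac{2\Delta}{s_1-s_0}\le\frac12 .
\]
Let $p_j=\lfloor e^{s_j}/2\rfloor$, $V_j=\rho^{1-j}$, and $\eta=s_1^{-1/2}$. Define
\begin{equation}\label{eq:poly}
f(x)=\sqrt{1-\eta}\;x+\sqrt\eta\,\sum_{j=1}^J\tilde a_j\mathsf H_{p_j}(x),\qquad\text{where}\quad\sum_{i=j}^J\tilde a_i^2=V_j\quad(1\le j\le J).
\end{equation}
The degrees $1,p_1,\dots,p_J$ are distinct, $\alpha^{(1)}\le2p_J\le A$, and $\eta\to0$ as $A\to\infty$. Moreover
\[
v(x)=(1-\eta)x+\eta\,\tilde v(x),\qquad\tilde v(x)=\sum_j\tilde a_j^2\big(1-(1-x)^{p_j}\big).
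\]

\begin{lemma}\label{lem:poly}
For $r\ge2$, let $\Sigma_r$ be the minimum of $\sum_{i=1}^{r-1}(\rho^{n_i/2}-\rho^{-n_i/2})$ over nonnegative integers $n_i$ with sum $J$. As $A\to\infty$, the activation (\ref{eq:poly}) satisfies
\begin{align}
G_\infty&\le\eta s_1\big(4+J(1-1/\rho)\big)^2,\label{eq:pa}\\
\alpha^{(r)}&\ge(2-o(1))(1-\varepsilon)\,\eta\,\min\{S,\ s_0\Sigma_r^2\},\label{eq:pb}
\end{align}
uniformly in $J,\rho,r$.
\end{lemma}
\begin{proof}
\textbf{\emph{(i) One level for each degree.}} Put $e_0=1/s_1$ and $e_j=e^{-s_j-\Delta}$ for $1\le j\le J$. Take $L=e_J$ and
\[
\zeta(x)=s_1\mathbf 1\{x\le e_0\}+\sum_{j=2}^J(s_j-s_{j-1})\mathbf 1\{x\le e_{j-1}\}.
\]
Then $\lambda\ge1$ on $[e_0,1]$, $\lambda(x)\ge s_jx$ on $[e_j,e_{j-1}]$, and $\lambda\ge e_J$ everywhere. So
\[
I\le1+\frac{s_1+\Delta}{s_1}+(J-1)(1-1/\rho)+1\le4+J(1-1/\rho).
\]
Next, $L\kappa\le1$ and $v(e_0)\le e_0+\eta$. For $j\ge2$ we have $v(e_{j-1})\le\eta V_j+p_{j-1}e_{j-1}\le\eta V_j+S^{-2}$. Since $(s_j-s_{j-1})V_j=s_1(1-1/\rho)$, it follows that $D\le3+\eta s_1(1+J(1-1/\rho))$. As $\eta s_1\ge1$, this proves (\ref{eq:pa}).

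\smallskip\noindent\textbf{\emph{(ii) Fewer levels.}} Take any $r$-level state, scaled so that $\tilde D\triangleq L\tilde v'(0)+\sum_k\mu_k\tilde v(x_k)=1$. Since $\min(v,\eta)\ge\eta\tilde v$, we have $D_\eta\ge\eta$. By (\ref{eq:sand}),
\[
\alpha(\omega)\ge(2-o(1))\,\eta I .
\]
Put $u_j=e^{-s_j+\Delta}$ for $1\le j\le J$. As $p_ju_j\ge S^2/3$, we have $\tilde v(u_j)\ge(1-o(1))V_j\ge1/S$. So (\ref{eq:Dlam}), applied to $\tilde v$, gives $\lambda(u_j)\le Su_j$. For $x\ge S^2u_j=e^{-s_j+2\Delta}$ it follows that
\[
\lambda(x)\le\lambda(u_j)+x\zeta(u_j)\le xM_j,\qquad M_j\triangleq\zeta(u_j)+1/S .
\]
Integrating over the disjoint intervals $[e^{-s_j+2\Delta},e^{-s_{j-1}}]$ gives
\begin{equation}\label{eq:Ilow}
I\ge(1-\varepsilon)\sum_{j=1}^J\frac{s_j-s_{j-1}}{M_j}.
\end{equation}
If $\zeta(u_1)=0$, the first term of the sum is at least $S$, and we are done. Otherwise $M_1\le\dots\le M_J$ take at most $r-1$ values. Each point $x_k\ge u_j$ has $\tilde v(x_k)\ge(1-o(1))V_j$, so summation by parts in $\tilde D=1$ gives
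\begin{equation}\label{eq:Dlow}
\sum_{j=1}^JM_j(V_j-V_{j+1})\le1+o(1).
\end{equation}
Group the indices into runs on which $M_j$ is constant. A run $\{a+1,\dots,a+k\}$ satisfies
\[
(s_{a+k}-s_a)(V_{a+1}-V_{a+k+1})=s_0(\rho^{k/2}-\rho^{-k/2})^2 .
\]
By Cauchy--Schwarz over the runs, the product of the sums in (\ref{eq:Ilow}) and (\ref{eq:Dlow}) is at least $s_0\Sigma_r^2$. This proves (\ref{eq:pb}).
\end{proof}

\subsection{Generic activations}

It remains to tune (\ref{eq:poly}) and to show that no activation does worse.

\subsubsection{A fixed level of lifting}

\begin{theorem}\label{thm:fixed}
Fix $r\ge2$ and let $R=(\log A/\log\log A)^{1/(r-1)}$. For all large $A$,
\[
\frac R{64(r+4)^2}\le\Gamma_r(A)\le12r^2R .
\]
Moreover, some polynomial activation with $\alpha^{(1)}\le A$ has $\alpha^{(r)}\ge R\,\alpha_c/(64(r+4)^2)$.
\end{theorem}
\begin{proof}
In (\ref{eq:poly}) take $J=r$ and $s_1=8\Delta$. Then $\rho=(S/s_1)^{1/(r-1)}\ge R/16\ge2$ and $\varepsilon\le\frac12$. Some $n_i$ is at least $2$, so $s_0\Sigma_r^2\ge s_0(\rho-1/\rho)^2\ge\frac9{16}s_1\rho$. Also $S\ge s_1\rho$. Lemma \ref{lem:poly} gives $\alpha^{(r)}\ge\frac12\eta s_1\rho$ and $2G_\infty\le2\eta s_1(r+4)^2$. This proves both lower bounds.

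Now let $f$ be any activation with $2\kappa\le A$. Put $t_k=R^k\log S$, so that $t_{r-1}=S$ and $\log t_1\ge(\log S)/(r-1)$. Choose $x_1=1/t_1$ and $x_k=e^{-t_{k-1}}$ for $2\le k<r$. Then $\log\chi_{k+1}\le t_k$ for all $1\le k<r$. By (\ref{eq:basic}),
\[
\chi_1=v_1t_1\le(r-1)RG_\infty,\qquad v_kt_k\le RG_\infty\quad(k\ge2).
\]
So $T\le3rRG_\infty$. Lemma \ref{lem:chain} and Corollary \ref{cor:sand} give $\alpha^{(r)}\le2rT\le12r^2R\,\alpha^{(\infty)}$.
\end{proof}

\subsubsection{A growing level of lifting}

\begin{theorem}\label{thm:sinh}
If $A\to\infty$ and $\log\log A/(2r)\to\theta\in(0,\infty)$, then
\[
\Gamma_r(A)\longrightarrow\Big(\frac{\sinh\theta}\theta\Big)^2 .
\]
There are polynomial activations $f_A$, independent of $r$ and $\theta$, that attain this limit and satisfy
$\alpha^{(r)}(f_A)\ge\big((\sinh\theta/\theta)^2-o(1)\big)\,\alpha_c(f_A)$.
\end{theorem}
\begin{proof}
\textbf{\emph{(i) The lower bound.}} Let $f_A$ be (\ref{eq:poly}) with $s_0=(\log S)^3$ and $J=\lceil(\log S)^2\rceil$. Then $J\log\rho\sim\log S$, $\rho\to1$, and $\varepsilon\to0$. By convexity of $\sinh$ on $[0,\infty)$,
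\[
\Sigma_r\ge2(r-1)\sinh\frac{J\log\rho}{2(r-1)}\sim\frac{\sinh\theta}\theta\,\log S .
\]
By (\ref{eq:pa}), $G_\infty\le(1+o(1))\eta s_0(\log S)^2$. Since $s_0(\log S)^2=o(S)$, (\ref{eq:pb}) gives
$\alpha^{(r)}\ge((\sinh\theta/\theta)^2-o(1))\cdot2G_\infty$.

\smallskip
For the upper bound, fix any $f$ with $2\kappa\le A$, and put $\delta=1/\log S$ and $Z=S/\delta^2$. By (\ref{eq:basic}), $\alpha^{(\infty)}\le4S$. It therefore suffices to start from a state $\omega$ with $\alpha(\omega)\le5S$ and any number of levels, and to compress it to $r$ levels. Scale it so that $I=1$. Then $Q=\alpha(\omega)\le5S$.

\smallskip\noindent\textbf{\emph{(ii) Removing large values of $\zeta$.}} Let $x_*$ be the largest $x\in[0,1]$ with $\int_0^x\zeta\ge Zx$, and let $\tau=v(x_*)$. Beyond $x_*$ we have $\zeta<Z$. Define the state $\omega_0$ by
\[
\zeta_0=Z\ \text{ on }(0,x_*],\qquad\zeta_0=\zeta\ \text{ on }(x_*,1],\qquad L_0=L+\delta Z\tau/\kappa .
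\]
If $x_*=0$, nothing changes. Otherwise $\lambda_0\ge\lambda$ on $(x_*,1]$ and $\tau\ge x_*$, so
\[
I(\omega_0)\le1+Z^{-1}\log(1+\kappa/\delta)\le1+2\delta^2 .
\]
Let $N$ attain $Q(\omega)$, and put $K=\int_{1-\tau}^1\mE N_t^2dt$. Both $\zeta(x)$ and $v'(x)\,\mE N_{1-v(x)}^2$ are nonincreasing, and $\zeta$ has average at least $Z$ on $(0,x_*]$. Chebyshev's integral inequality therefore gives
\[
ZK\le\int_{1-\tau}^1\bar\zeta\,\mE N_t^2\,dt\le Q(\omega).
\]
Let $N'$ be $N$ stopped at time $1-\tau$. Since $\tau\,\mE N_{1-\tau}^2\le K$,
\[
\|N'\|_{\omega_0}^2\le L\kappa\,\mE N_1^2+\delta ZK+ZK+\int_0^{1-\tau}\bar\zeta\,\mE N_t^2\,dt\le(1+\delta)Q(\omega).
\]
By (\ref{eq:tail}), $\mE N_1'B_1=1-\mE N_1(B_1-B_{1-\tau})\ge1-\sqrt{2K}\ge1-4\delta$. Hence $Q(\omega_0)\le(1+O(\delta))Q(\omega)$.

\smallskip\noindent\textbf{\emph{(iii) Removing small values.}} Let $\omega_1=(L_0,\zeta_1)$ with $\zeta_1=\zeta_0\mathbf 1\{\zeta_0\ge\delta\}$. By Theorem \ref{thm:mart}, $Q(\omega_1)\le Q(\omega_0)$. By concavity $\lambda_0(x)\ge x\lambda_0(1)\ge x/I(\omega_0)$, so $\lambda_1\ge(1-\delta I(\omega_0))\lambda_0$. Thus $\alpha(\omega_1)\le(1+O(\delta))\alpha(\omega)$, and all positive values of $\zeta_1$ lie in $[\delta,Z]$.

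\smallskip\noindent\textbf{\emph{(iv) Rounding.}} Let $h=\log(Z/\delta)/(r-2)$, so that $h\to2\theta$. With $u$ uniform on $[0,1]$, round $L_0$ and the positive values of $\zeta_1$ up to the grid $\{e^{h(j+u)}:j\in\mathbb Z\}$. The rounded function is nonincreasing and has at most $r-1$ positive values, so the result $\omega'=(L',\zeta')$ is an $r$-level state. Each rounded number is multiplied by a factor distributed as $e^{hu}$.

Put $m_\pm=\mE e^{\pm hu}$. If $N$ attains $Q(\omega_1)$, then $\mE_u\|N\|_{\omega'}^2=m_+Q(\omega_1)$. By Cauchy--Schwarz, with $0/0=0$,
\[
\frac1{\lambda'(x)}\le\frac1{\lambda_1(x)^2}\Big(\frac{L_0^2}{L'}+\int_0^x\frac{\zeta_1^2}{\zeta'}\Big),
\qquad\text{so}\qquad\mE_uI(\omega')\le m_-I(\omega_1).
\]
A further use of Cauchy--Schwarz gives $\mE_u\big[\sqrt{I(\omega')}\,\|N\|_{\omega'}\big]\le\sqrt{m_+m_-\alpha(\omega_1)}$. So for some $u$,
\[
\alpha^{(r)}\le\alpha(\omega')\le m_+m_-\,\alpha(\omega_1)\le(1+O(\delta))\Big(\frac{\sinh(h/2)}{h/2}\Big)^2\alpha(\omega).
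\]
The implied constant is absolute. Taking the infimum over $\omega$ finishes the proof.
\end{proof}

\subsection{Summary}

The practical content of Theorem \ref{thm:sinh} is the following.

\begin{corollary}\label{cor:stall}
Fix $\epsilon>0$.
\begin{itemize}
\item[(a)] Let $\theta_\epsilon>0$ solve $(\sinh\theta/\theta)^2=1+\epsilon$. As $A\to\infty$, the least $r$ with $\Gamma_r(A)\le1+\epsilon$ is $(1+o(1))\log\log A/(2\theta_\epsilon)$. For $0.1\%$ accuracy the coefficient of $\log\log A$ is about $9.13$.
\item[(b)] For every integer $M\ge1$ there are a polynomial activation and a level $r$ such that
\[
\alpha^{(r)}\le(1+\epsilon)\,\alpha^{(r+M)}\qquad\text{and yet}\qquad\alpha^{(r+M)}\ge M\max(\alpha_c,\alpha^{(\infty)}).
\]
\end{itemize}
\end{corollary}
\begin{proof}
Part (a) follows because $\Gamma_r$ is nonincreasing in $r$ and $\sinh\theta/\theta$ is strictly increasing. For (b), choose $\theta$ with $(\sinh\theta/\theta)^2>M$ and let $r=\lceil\log\log A/(2\theta)\rceil$. Apply Theorem \ref{thm:sinh} to $f_A$ at levels $r$ and $r+M$, which have the same limit, and take $A$ large.
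\end{proof}

\section{Conclusion}

We determined what a truncated lifting hierarchy guarantees for wide treelike networks. The fast convergence seen in \cite{Sto24} does not extend uniformly to generic activations. Raising the gain of tanh or erf already makes every fixed level overshoot the capacity by an unbounded factor. On the other hand, $O(\log\log\alpha^{(1)})$ levels reach the limit of the hierarchy to any fixed relative accuracy, and Theorem \ref{thm:sinh} gives the best possible constant.

Our bounds concern the worst case over activations. They do not give the rate in $r$ for one fixed activation such as ReLU, and they do not cover finite width. Theorem \ref{thm:mart} holds exactly at every level and may help with the first of these questions.

\begin{thebibliography}{99}

\bibitem{AMZ} B.~L. Annesi, E.~M. Malatesta, and F.~Zamponi. Exact full-RSB SAT/UNSAT transition in infinitely wide two-layer neural networks. arXiv:2410.06717, 2024.

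\bibitem{AL} P.~M. Aronow and P.~Lopatto. Replica symmetry breaking at arbitrary depth. arXiv:2609.05317, 2026.

\bibitem{AC} A.~Auffinger and W.-K. Chen. The Parisi formula has a unique minimizer. \emph{Comm. Math. Phys.}, 335, 2015.

\bibitem{AZ} A.~Auffinger and Q.~Zeng. Existence of two-step replica symmetry breaking for the spherical mixed $p$-spin glass at zero temperature. \emph{Comm. Math. Phys.}, 370, 2019.

\bibitem{BMZ} C.~Baldassi, E.~M. Malatesta, and R.~Zecchina. Properties of the geometry of solutions and capacity of multilayer neural networks with rectified linear unit activations. \emph{Phys. Rev. Lett.}, 123:170602, 2019.

\bibitem{BK} A.~Bovier and I.~Kurkova. Derrida's generalized random energy models 2: models with continuous hierarchies. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, 40, 2004.

\bibitem{CCGM} F.~Camilli, P.~Contucci, F.~Gerace, and E.~Mingione. Free energy of single-layer neural networks: General bounds beyond convexity and an exact Gaussian-mixture formula. arXiv:2612.04281, 2026.

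\bibitem{Cha} S.~Chatterjee. A simple invariance theorem. arXiv:math/0508213, 2005.

\bibitem{CS} W.-K. Chen and A.~Sen. Parisi formula, disorder chaos and fluctuation for the ground state energy in the spherical mixed $p$-spin models. \emph{Comm. Math. Phys.}, 350, 2017.

\bibitem{Gor} Y.~Gordon. Some inequalities for Gaussian processes and applications. \emph{Israel J. Math.}, 50:265--289, 1985.

\bibitem{JT} A.~Jagannath and I.~Tobasco. Low temperature asymptotics of spherical mean field spin glasses. \emph{Comm. Math. Phys.}, 352, 2017. arXiv:1602.00657.

\bibitem{KO} C.~Kwon and J.-H. Oh. Storage capacities of committee machines with overlapping and non-overlapping receptive fields. \emph{J. Phys. A}, 30, 1997.

\bibitem{MZ} R.~Monasson and R.~Zecchina. Weight space structure and internal representations: A direct approach to learning and generalization in multilayer neural networks. \emph{Phys. Rev. Lett.}, 75:2432, 1995.

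\bibitem{Mou} J.-C. Mourrat. Un-inverting the Parisi formula. arXiv preprint, 2023.

\bibitem{OAI} OpenAI. The free energy of the spherical random perceptron. Preprint, github.com/openai/math, 2026.

\bibitem{OSS} R.~Oppermann, M.~J. Schmidt, and D.~Sherrington. Double criticality of the Sherrington--Kirkpatrick model at $T=0$. \emph{Phys. Rev. Lett.}, 98:127201, 2007.

\bibitem{StoFL} M.~Stojnic. Fully lifted random duality theory. arXiv:2312.00070, 2023.

\bibitem{Sto24} M.~Stojnic. Exact capacity of the wide hidden layer treelike neural networks with generic activations. arXiv:2402.05719, 2024.

\bibitem{ZP} J.~A. Zavatone-Veth and C.~Pehlevan. Activation function dependence of the storage capacity of treelike neural networks. \emph{Phys. Rev. E}, 103:L020301, 2021.

\end{thebibliography}

\end{document}
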